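\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath}
\usepackage{alltt}

\title{One saturation is enough: undecidability of overflow oscillations
in stable direct-form filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\reg}[1]{\mathtt{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
With zero input and exact arithmetic, a direct-form filter with a saturating
adder computes $y_t=\sat(a_1y_{t-1}+\dots+a_ny_{t-n})$. We prove that, for some
fixed and very large order $n$, no algorithm decides from the rational
coefficients whether all solutions tend to zero. This holds even for filters
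that are stable whenever the saturation is replaced by a constant gain in
$[0,1]$. It follows that some stable filters have overflow oscillations but no
periodic one. It also follows that, if rounding errors are modeled as arbitrary
bounded perturbations, the precision needed to rule out overflow oscillations
has no computable bound.
\end{abstract}

\section{Introduction}
A static analyzer for control software must bound the signals that circulate in
feedback loops. For linear loops, Monniaux \cite{Monniaux} showed how to do so
compositionally. A block diagram is summarized by its Z-transform, stability is
read from the poles, and outputs and rounding errors are bounded through the
$\ell_1$-norms of convolution kernels. His article ends by proposing to extend
the analysis to diagrams with nonlinear blocks, such as rate limiters.

With many nonlinear blocks, an exact analysis is impossible, since networks of
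saturations simulate Turing machines \cite{SS,BBKT}. The loops met in practice,
however, are often designed as stable linear filters and contain a
\emph{single} limiter, added for protection. One may hope that these remain
within reach of a complete method. This paper shows that they do not.

\subsection{Saturation in digital filters}
Let $\sat(v)=\max(-1,\min(1,v))$. We study the following loop body:
{\small
\begin{alltt}
V = I + A[1]*Y[1] + ... + A[n]*Y[n];
Y[n] = Y[n-1]; ...; Y[2] = Y[1];
Y[1] = sat(V);
\end{alltt}}
\noindent
A burst on the input \texttt{I} can leave the buffer in any state of
$[-1,1]^n$. Once the input has returned to zero, the filter obeys
\begin{equation}\label{eq:filter}
y_t=\sat\Bigl(\sum_{k=1}^n a_ky_{t-k}\Bigr).
\end{equation}
We identify the filter with the denominator $Q(z)=1-\sum_k a_kz^k$ of its
Z-transform. We call it \emph{stable} if $Q$ has no zero in the disc
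$|z|\le1$. We say that it \emph{recovers} if every solution of
\eqref{eq:filter} tends to $0$. For a stable filter, recovery is the same as
global asymptotic stability. A solution that does not tend to $0$ then saturates
infinitely often, and is called an \emph{overflow oscillation}.

Stable filters of order two always recover \cite{EMT}, while some of higher
order do not \cite{Mitra77}. Many sufficient conditions for recovery have been
published. The question is whether some effective condition is both necessary
and sufficient.

\subsection{Contributions of the article}
\begin{thm}\label{thm:main}
There exist an integer $n$ and polynomials $Q_0,Q_1,Q_2\in\bbQ[z]$ of degree at
most $n$ such that the family $Q=Q_0+\alpha Q_1+\tau Q_2$, for
$(\alpha,\tau)\in[0,1]^2$, has the following properties.
\begin{enumerate}
\item Every member has $Q(0)=1$ and is stable. More strongly, the linear filter
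$y_t=g\sum_k a_ky_{t-k}$ is stable for every gain $g\in[0,1]$.
\item No algorithm decides, given rational $\alpha$ and $\tau$, whether the
saturating filter \eqref{eq:filter} recovers.
\end{enumerate}
\end{thm}

In the language of control theory, global asymptotic stability is undecidable
for discrete-time Lur'e systems of a fixed dimension with one scalar
saturation, even under the hypothesis of Kalman's conjecture.
Sect.~\ref{part:consequences} draws consequences for rate limiters, bounds on
variables, limit cycles and rounding errors.

The order $n$ is very large and we do not estimate it. The theorem concerns
exact arithmetic and rational coefficients of unbounded length. An
implementation with a given word length has finitely many states, and can in
principle be checked exhaustively.

\subsection{Introduction to the construction}
The filter $B(z^P)$ consists of $P$ interleaved copies of the filter $B(z)$,
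which we call \emph{lanes}. Further taps couple the lanes, so that one saturation
can do the work of many. This idea meets three obstacles. The taps are the
same for all lanes, and no external clock tells a lane its role. The
initial state is arbitrary. Finally, stability in the linear regime leads us to
keep the couplings weak.

We take for $B$ a filter on the verge of oscillation, so that each lane is in the
long run close either to zero or to a square wave (Sect.~\ref{part:base}).
A first set of taps lets only one arrangement of phases survive. This
arrangement gives each lane an address, and weaker taps then wire some of the
lanes into a prescribed network (Sect.~\ref{part:embedding}). We show
that such a network can compute, however weak its couplings, and that it can be
made to collapse at the first error or halt (Sect.~\ref{part:computing}).

\section{Saturating filters}
In this section, we reduce recovery to a question about two-sided recurrent
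solutions.

\subsection{Notations}
Polynomials act on sequences by $(zy)_t=y_{t-1}$. We write $\|Q\|_1$ for the sum
of the absolute values of the coefficients, so that
$\|Qy\|_\infty\le\|Q\|_1\|y\|_\infty$. An \emph{$\eps$-run} of $Q$ is a sequence
with values in $[-1,1]$ such that $y=\sat(y-Qy+e)$ for some $e$ with
$\|e\|_\infty\le\eps$. It either starts at time $0$ from $n$ arbitrary earlier
values, or is \emph{two-sided}, that is, indexed by $\bbZ$. A \emph{run} is a
$0$-run. Equivalently, a sequence with values in $[-1,1]$ is a run when
\begin{equation}\label{eq:excess}
(Qy)_t<0\ \Rightarrow\ y_t=1,\qquad (Qy)_t>0\ \Rightarrow\ y_t=-1.
\end{equation}

A bounded two-sided sequence, possibly of vectors, is \emph{$p$-recurrent} if each
of its finite windows reappears, up to any given accuracy, along a set of shifts
that are multiples of $p$ and have bounded gaps. We say \emph{recurrent} when
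$p=1$. By Birkhoff's recurrence theorem, a nonempty, uniformly bounded,
shift-invariant set of sequences that is closed under pointwise limits contains
a $p$-recurrent sequence.

We fix a Banach limit $x\mapsto\mean{x}$, that is, a linear, monotone,
shift-invariant mean on bounded sequences. We need two facts about it.
\begin{itemize}
\item For any polynomial $c$, $\mean{cx}=c(1)\mean{x}$.
\item If $x\ge0$ is recurrent and $\mean{x}=0$, then $x=0$. Otherwise, a finite
sum of shifts of $x$ would be bounded below by a positive constant.
\end{itemize}

\subsection{Recovery}
\begin{lem}\label{lem:trap}
Let $Q$ be stable, of degree at most $n$, and let $0<\delta<1$. There is
$\rho>0$ such that, in any $\rho$-run, $n$ consecutive values in $(-\rho,\rho)$
are followed only by values in $[-\delta,\delta]$.
\end{lem}

\begin{proof}
Without the saturation, the later values would be bounded by
$\|1/Q\|_1(1+\|Q\|_1)\rho$. Choose $\rho$ so that this is at most $\delta$. The
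saturation then never acts.
\end{proof}

We call such a group of $n$ consecutive values a \emph{quiet window}.

\begin{lem}\label{lem:dichotomy}
Let $Q$ be stable. If $Q$ recovers, there are $N$ and $\eps>0$ such that all
$\eps$-runs satisfy $|y_t|<1$ for $t\ge N$. If $Q$ does not recover, it has a
nonzero $p$-recurrent two-sided run for every $p$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:trap} with $\delta=1/2$. Suppose that, for some
$N\ge1/\rho$, every $(1/N)$-run has a quiet window before time $N$. Then the
first conclusion holds. All runs are eventually linear, so $Q$ recovers.

Otherwise, shifting and extracting a pointwise limit gives a two-sided run with
no quiet window. Thus $Q$ does not recover. The set of such runs is closed and
shift-invariant, and Birkhoff's theorem applies.
\end{proof}

\section{A filter on the verge of oscillation}\label{part:base}
In this section, we describe the filter that runs in each lane.

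\subsection{Definition}
For a small rational $\kappa\in(0,1)$, let
\begin{equation}\label{eq:base}
B(z)=(1-z)(1-z^8)+\kappa\,(-9z+2z^2+7z^3+14z^5+2z^6-5z^7-7z^9).
\end{equation}
Then $B(0)=1$, $B(1)=4\kappa$, and $B\equiv-4\kappa(1+z)\pmod{1+z^2}$. The terms
of even degree of $B$ add up to $q(-z^2)$, where
\begin{equation}\label{eq:q}
q(\lambda)=1-2\kappa\lambda-2\kappa\lambda^3-\lambda^4
=(1+\lambda^2)(1-2\kappa\lambda-\lambda^2).
\end{equation}
Note that $q(1)=-4\kappa<0$. We fix $\kappa$ once and for all according to the
next lemma, which is proved in the appendix.

\begin{lem}\label{lem:positive}
For all sufficiently small $\kappa>0$:
\begin{enumerate}
\item $\re\bigl(B(z)(1-\bar z)\bigr)\ge0$ on $|z|=1$, with equality only at $1$
and $\pm i$;
\item $B$ takes no value in $(-\infty,0]$ on $|z|\le1$; in particular, it is
stable.
\end{enumerate}
\end{lem}

Let $S$ be the sequence of period $4$ with $(S_0,\dots,S_3)=(1,1,-1,-1)$. We call
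its four shifts the \emph{square waves}. Since $z^2S=-S$,
\begin{equation}\label{eq:square}
(BS)_t=0\ \text{ for even }t,\qquad (BS)_t=-8\kappa S_t\ \text{ for odd }t.
\end{equation}
By \eqref{eq:excess}, $S$ is a run of $B$. At odd times the adder overflows with
a margin. At even times it lands exactly on a corner of the saturation.

\subsection{Long-term behavior}
\begin{lem}\label{lem:rigid}
For every $\delta\in(0,1)$ there is $\eps>0$ such that every recurrent two-sided
$\eps$-run of $B$ is within $\delta$, in the norm $\|\cdot\|_\infty$, either of
zero or of a square wave.
\end{lem}

\begin{proof}
We first construct a Lyapunov function. By the Fej\'er--Riesz theorem,
$\re(B(z)(1-\bar z))=|H(z)|^2$ on the unit circle, for some real polynomial $H$.
Each monomial $y_{t-j}y_{t-k}$ differs from $y_ty_{t-|j-k|}$ by a telescoping
term. Comparing cosine coefficients thus gives an identity
\[
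(By)_t\,(y_t-y_{t-1})=(Hy)_t^2+V_t-V_{t-1},
\]
where $V_t$ is a fixed quadratic form in finitely many values
$y_t,y_{t-1},\dots$ Along a run, the left side is at most $0$ by
\eqref{eq:excess}. Hence $V_t-V_{t-1}\le-(Hy)_t^2$.

Next, we show that a two-sided run with $Hy=0$ is zero or a square wave. The
zeroes of $H$ on the circle are $1$ and $\pm i$, and $y$ is bounded. So $y$ has
period $4$ and is of the form $(c+a,c+b,c-a,c-b)$. Then $V$ is constant, and
$(By)_t(y_t-y_{t-1})=0$ for all $t$. These equations read
\[
\bigl(c\pm(a+b)\bigr)(a-b)=0,\qquad \bigl(c\pm(a-b)\bigr)(a+b)=0.
\]
If $a=b=0$, then $By=4\kappa c$, and \eqref{eq:excess} forces $c=0$. Otherwise
$c=0$ and $a^2=b^2$, so $y$ is a positive multiple of a square wave. Since
$By\ne0$, some value is $\pm1$, and the multiple is $1$.

Now take $\rho$ from Lemma~\ref{lem:trap}, and let $y$ be a two-sided run with no
quiet window. As $V$ is bounded and monotone, $(Hy)_t\to0$ when $t\to\pm\infty$.
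Every limit of shifts of $y$, in either direction, is therefore a square wave.
On all square waves, $V$ has the same constant value. So $V$ is constant along
$y$, whence $Hy=0$ and $y$ is itself a square wave.

By compactness, the following holds for small enough $\eps\le\rho$: in a
two-sided $\eps$-run with no quiet window, any three consecutive values are within
$\delta$ of three consecutive values of a square wave. Indeed, a sequence of
counterexamples with $\eps\to0$, suitably shifted, would have a limit
contradicting the previous paragraph. Two consecutive signs determine the phase,
so the same square wave serves at all times.

Finally, an $\eps$-run that has a quiet window stays in $[-\delta,\delta]$
afterwards. If it is recurrent, it does so at all times.
\end{proof}

\section{Networks inside a single filter}\label{part:embedding}
The samples that sit at a corner of the saturation will be our computing
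elements. In this section, we show how to connect them.

\subsection{Definition}
Let $\lambda$ denote the unit delay on sequences indexed by a slow time
$s\in\bbZ$. A \emph{network} of $m$ \emph{cells} consists of \emph{couplings}
$c_{jk}\in\bbQ[\lambda]$ and \emph{biases} $\beta_j\in\bbQ$, for
$1\le j,k\le m$, such that
\begin{equation}\label{eq:shape}
c_{jj}=0,\qquad c_{jk}(0)=0,\qquad c_{jk}(1)=0\ \text{ when }k<j.
\end{equation}
A \emph{solution} is a family of bounded two-sided sequences $x_j$ such that, at
all times,
\begin{equation}\label{eq:network}
w_j:=q\,x_j+\sum_k c_{jk}x_k+\beta_j\ \ge0,\qquad x_j\ge0,\qquad x_jw_j=0.
\end{equation}
The network is \emph{$\eta$-weak} if $\sum_{j,k}\|c_{jk}\|_1\le\eta$ and all
$|\beta_j|\le\eta$.

\begin{lem}\label{lem:embedding}
For every $m$, there are $\eta>0$ and a map from $\eta$-weak networks of $m$
cells to filters $Q$ with the following properties.
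\begin{enumerate}
\item $Q$ is an affine function, with rational coefficients, of the couplings and
biases. Its degree is bounded in terms of $m$ and of the degrees of the couplings.
\item $Q$ takes no value in $(-\infty,0]$ on $|z|\le1$.
\item If the network has a solution bounded by $\eta$, then $Q$ does not recover.
\item If the network has no solution, then $Q$ recovers.
\end{enumerate}
\end{lem}

The proof takes up the rest of the section.

\subsection{Layout of the lanes}
Choose a power of three $d_*>3\cdot2^m$. Put $P=4d_*$ and
$D=\{1,3,9,\dots,d_*\}$. Lane $i$ of a sequence $y$, for $0\le i<P$, is
$(y_{i+Pt})_t$. Cell $j$ is placed in lane $p_j=P-1-2^m+2^j$. The differences
$p_j-p_k$, for $j\ne k$, are pairwise distinct, even, and less than $2^m$ in
absolute value. We distinguish three kinds of lanes:
\begin{itemize}
\item the \emph{working} lanes, forming the set $U=\{p_1,\dots,p_m\}$;
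\item the \emph{pinned} lanes, which are those of $U+(U-U)$ or $U-D$ that are not
in $U$;
\item the \emph{sentinels}, which are all the others.
\end{itemize}
Working and pinned lanes have numbers greater than $P/2$. Moreover,
\begin{equation}\label{eq:sentinel}
\text{if $i$ is pinned, then $i-d_*$ is a sentinel.}
\end{equation}
Indeed, $0\le i-d_*<P-d_*$. The only working or pinned lanes in that range are
those of $U-d_*$, and $i\notin U$.

\subsection{The taps}
Choose a rational $\delta>0$ with $\delta(\|B\|_1+1)<\kappa$ and
$\delta|D|<1/4$. Choose a rational $\eps\in(0,\delta]$ that satisfies
Lemma~\ref{lem:rigid} and is less than the distance from $(-\infty,0]$ to the
image of the closed unit disc under $B$. Put $K=\eps/(4|D|)$ and $\eta=K/(8P)$.

Assign a bias $b_i$ to each lane: $b_{p_j}=\beta_j$ on working lanes, $b_i=\eta$
on pinned lanes, and $b_i=0$ on sentinels. For $0<|d|<P$, let $g_d(\lambda)$ be the
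sum of those of the following terms that apply:
\begin{equation}\label{eq:taps}
\begin{array}{ll}
-K\lambda & \text{if } -d\in D,\\[2pt]
c_{jk}(\lambda) & \text{if } d=p_j-p_k,\\[2pt]
\frac12(b_{d-1}-b_d)\lambda & \text{if } d>0.
\end{array}
\end{equation}
The last term vanishes unless $d>P/2$. Hence
\begin{equation}\label{eq:wiring}
g_{p_j-p_k}=c_{jk}\ \text{ for }j\neq k,\qquad
g_{i-p_k}=0\ \text{ for every sentinel }i.
\end{equation}
Define $Q(z)=B(z^P)+\Delta(z)$, where
\[
\Delta(z)=\sum_{0<|d|<P}z^d\,g_d(-z^{2P})
+\Bigl(\sum_{d<0}g_d(1)-\sum_{d>0}g_d(1)\Bigr)z^P.
\]
Since $g_d(0)=0$, $\Delta$ is a polynomial with no constant term. Separating the
first line of \eqref{eq:taps} from the other two gives
\[
\Delta=K\Delta_1+\Delta_2,\qquad
\Delta_1=\sum_{d\in D}(z^{2P-d}-z^P),\qquad
\|\Delta_2\|_1\le2P\eta=K/4.
\]
Thus $\|\Delta\|_1\le\eps$. Items 1 and 2 of Lemma~\ref{lem:embedding} follow.

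\subsection{Semantics near the aligned wave}\label{part:aligned}
Let $Y_t=S_{\lfloor t/P\rfloor}$. Consider a sequence $y$ such that
\begin{equation}\label{eq:ansatz}
y_{i+2Ps}=(-1)^s\bigl(1-x_i(s)\bigr),\qquad y_{i+P+2Ps}=(-1)^s\qquad(0\le i<P),
\end{equation}
with $0\le x_i\le\delta$. We determine when $y$ is a run of $Q$.

At the times $t=i+P+2Ps$, \eqref{eq:square} gives
\begin{equation}\label{eq:margin}
-Y_t\,(Qy)_t\ge8\kappa-\delta\|B\|_1-\|\Delta\|_1>0,
\end{equation}
so \eqref{eq:excess} holds.

For the other times, note that $-z^{2P}Y=Y$. Let $0\le i<P$ and $|d|<P$. Then
$Y_{i-P}=-1$, while $Y_{i-d}$ is $1$ if $d\le i$ and $-1$ otherwise. Using
\eqref{eq:shape} and $b_0=0$, we obtain
\[
(QY)_i=(\Delta Y)_i=2\sum_{0<d\le i}g_d(1)=-b_i.
\]
At time $i+2Ps$, the taps whose lag is an odd multiple of $P$ read samples where
$y=Y$. So do those of $z^dg_d(-z^{2P})$, unless $0\le i-d<P$. Therefore
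$w_i(s):=-(-1)^s(Qy)_{i+2Ps}$ is given by
\begin{equation}\label{eq:reduced}
w_i=q\,x_i+\sum_{0\le l<P,\ l\ne i}g_{i-l}\,x_l+b_i.
\end{equation}
By \eqref{eq:excess}, \emph{$y$ is a run if and only if $w_i\ge0$ and $x_iw_i=0$
for every lane~$i$.}

Suppose that the network has a solution bounded by $\eta$. Put it in the working
lanes, and put $x_i=0$ in the others. By \eqref{eq:wiring}, the working lanes
satisfy their conditions, and $w_i=0$ on sentinels. On pinned lanes,
$w_i\ge\eta-\|\Delta\|_1\eta\ge0$. We obtain a run that saturates forever, which
proves item~3.

\subsection{Excluding all other behaviors}
Suppose that $Q$ does not recover. Let $y$ be a nonzero $4P$-recurrent two-sided
run, given by Lemma~\ref{lem:dichotomy}. We shall extract a solution of the
network from it.

\paragraph{Live and dead lanes.}
Each lane of $y$ is a recurrent $\eps$-run of $B$. By Lemma~\ref{lem:rigid},
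$\|y-\hat y\|_\infty\le\delta$ for a sequence $\hat y$ whose lanes are either zero
(\emph{dead}) or square waves (\emph{live}). Some lane is live: otherwise
$Qy=0$, and then $y=0$ by stability.

A live lane has a \emph{corner time} $f$, defined modulo $4P$ by
$\hat y_f=\hat y_{f+P}=1$. The estimate \eqref{eq:margin}, with $\hat y$ in place
of $Y$, applies at the times $f+P+2Ps$. It shows that $y=\hat y$ exactly at those
times. Put $x(s)=1-(-1)^sy_{f+2Ps}\in[0,\delta]$. Then \eqref{eq:excess} gives
\[
0\le-(-1)^s(Qy)_{f+2Ps}=(qx)(s)-(-1)^s(\Delta y)_{f+2Ps}.
\]
We take means, using $q(1)<0$ and $-z^{2P}\hat y=\hat y$. This yields
\[
K\,(\Delta_1\hat y)_f\le K\|\Delta_1\|_1\delta+\|\Delta_2\|_1<K.
\]
But $(\Delta_1\hat y)_f=\sum_{d\in D}(1-\hat y_{f+d})$ is a sum of nonnegative
integers. So $\hat y_{f+d}=1$ for all $d\in D$. In other words, the lane containing
time $f+d$ is live, and its corner time is $f+d$ or $f+d-P$. Since $1\in D$, all
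lanes are live.

\paragraph{Alignment.}
For $i\in\bbZ$, define $\phi(i)\in\bbZ/4\bbZ$ by requiring that $i-P\phi(i)$ be a
corner time. Then
\[
\phi(i+P)=\phi(i)+1,\qquad \phi(i+d)-\phi(i)\in\{0,1\}\quad(d\in D).
\]
Call $i$ a \emph{jump} if $\phi(i+1)\ne\phi(i)$. For $d\in D$, any $d$ consecutive
integers contain at most one jump. This is clear for $d=1$. If it holds for $d/3$,
then the number of jumps is at most $3$, and it is $0$ or $1$ modulo $4$.

It follows that $P=4d_*$ consecutive integers contain at most four jumps. Their
number is $1$ modulo $4$, so there is exactly one. The corner times therefore form
an interval of length $P$ modulo $4P$. After a shift of time, $\hat y=Y$, and $y$
has the form \eqref{eq:ansatz} with recurrent sequences $x_i$.

\paragraph{Silence of the other lanes.}
Take means in \eqref{eq:reduced} and sum over the sentinels. Sentinels have no
bias and, by \eqref{eq:wiring}, receive nothing from working lanes. We get
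\[
0\le\sum_{l\notin U}\gamma_l\mean{x_l}
\]
for some coefficients $\gamma_l$. The taps $-K\lambda$ contribute negatively to
$\gamma_l$, and all other taps together contribute at most
$\|\Delta_2\|_1\le K/4$. If $l$ is a sentinel, then $\gamma_l\le q(1)+K/4<0$. If
$l$ is pinned, then $\gamma_l\le-K+K/4<0$ by \eqref{eq:sentinel}. Hence
$\mean{x_l}=0$, and so $x_l=0$, for all $l\notin U$.

On the working lanes, \eqref{eq:reduced} is now exactly \eqref{eq:network}. The
network thus has a solution. This proves item~4 and completes the proof of
Lemma~\ref{lem:embedding}.\qed

\section{Computing with weak networks}\label{part:computing}
A Turing machine is \emph{immortal} if it runs forever from some configuration.
The control state and the whole infinite tape of that configuration are arbitrary.
Hooper \cite{Hooper} proved that immortality is undecidable. In this section, we
reduce it to the existence of a solution of a weak network of fixed size.

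\subsection{A fixed register program}
We store the two halves of the tape, in a fixed-length binary code, on two stacks.
A Turing machine then becomes an automaton with states $0,\dots,N-1$ and
transitions $(p,o,p')$. Here $o\in\{0,\dots,7\}$ stands for pushing or popping a
given bit on a given stack, and a pop is blocked if the top bit is wrong. One step
of the machine takes a bounded number of transitions, and reading an invalid code
blocks. So the machine is immortal if and only if the automaton has an infinite
execution from some state and some infinite stack contents.

Let $\tau_k=1$ if $k=N(oN+p)+p'$ for some transition $(p,o,p')$, and $\tau_k=0$
otherwise. The \emph{code} of the machine is the pair of rationals
\[
\alpha=\frac1{8N},\qquad \tau=\sum_{k\ge0}2\tau_k3^{-k-1}.
\]
Consider the following eleven rules, on real registers
$\reg p,\reg i,\reg j,\reg T,\reg L,\reg R$:
\begin{center}
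\begin{tabular}{lll}
rule & guard & update\\\hline
scan$_d$, $d\in\{0,1\}$ & $\reg j+\alpha\le\frac18$ &
  $\reg j:=\reg j+\alpha$, \ $\reg T:=3\reg T-2d$\\[2pt]
carry & $\reg j=\frac18$ & $\reg j:=0$, \ $\reg i:=\reg i+\alpha$\\[2pt]
fire$_o$, $0\le o\le7$ & $\reg j+\alpha\le\frac18$, \ $\reg T\ge\frac23$, &
  $(\reg p,\reg i,\reg j,\reg T):=(\reg j,0,0,\tau)$,\\
 & $\reg i=\reg p+\frac o8$ & and stack operation $o$
\end{tabular}
\end{center}
On the stack registers $\reg L$ and $\reg R$, pushing the bit $d$ is
$v\mapsto(v+2d)/3$, and popping it is $v\mapsto3v-2d$. Every guard also requires
all registers to lie in $[0,1]$ before and after the update.

\begin{lem}\label{lem:program}
The rules have an infinite execution, from some real initial values, if and only
if the machine is immortal.
\end{lem}

\begin{proof}
The registers $\reg i$ and $\reg j$ are bounded and advance by steps of $\alpha$,
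so an infinite execution fires infinitely often. After the first firing, we always
have $\reg i=i\alpha$ and $\reg j=j\alpha$ for integers $i,j$, and
$\reg T=\sum_{k\ge0}2\tau_{Ni+j+k}3^{-k-1}$. After the second firing,
$\reg p=p\alpha$ for a state $p$. Each later fire$_o$ has $i=oN+p$, $j<N$ and
$\tau_{Ni+j}=1$, so it performs a transition $(p,o,j)$.

The intervals $[0,\frac13]$ and $[\frac23,1]$ are disjoint. Hence a pop that
matches a push must pop the same bit, and it restores the earlier value. The
unmatched pops define suitable initial stack contents. We thus obtain an infinite
execution of the automaton.

Conversely, given such an execution, encode the stacks in base $3$ with digits $0$
and $2$, and scan the table up to each required transition in turn.
\end{proof}

\subsection{A fixed piecewise linear map}
Let $[\,\cdot\,]_+$ denote the coordinate-wise positive part.

\begin{lem}\label{lem:map}
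There are a rational square matrix $A$ with zero diagonal and a constant $C_0$
with the following properties. Given the code $(\alpha,\tau)$ of a machine,
consider the sequences of nonnegative vectors that satisfy, at all times,
\begin{equation}\label{eq:orbit}
\xi(\nu)=[A\,\xi(\nu-1)]_+,\qquad
\xi_2=\alpha\xi_1,\quad \xi_3=\tau\xi_1,\quad \xi_4=0.
\end{equation}
If the machine is immortal, there is such a two-sided sequence, bounded by $C_0$,
with $\xi_1=1$ throughout. Conversely, if there is such a sequence with
$\xi_1(0)>0$, then the machine is immortal.
\end{lem}

\begin{proof}
Number the rules $r=0,\dots,10$. Add a register $\reg G$, also confined to
$[0,1]$, which rule $r$ updates by $\reg G:=22\reg G-2r$. Any sequence of rules
$r_0r_1\dots$ remains possible, by starting from
$\reg G=\sum_k2r_k22^{-k-1}$. Treat $\alpha$ and $\tau$ as two more registers,
which are never modified. The guards are now fixed, pairwise disjoint, compact
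polytopes, and the updates are fixed affine maps $F_r$.

Let $d_r$ be the sum of the positive parts of the violations of the inequalities
that define guard $r$. For a large enough constant $M$, the map
$\sum_r[F_r-Md_r]_+$ agrees with $F_r$ on guard $r$, for every $r$. We define a map
$F$ on nonnegative vectors as follows.
\begin{itemize}
\item The first three coordinates hold $1$, $\alpha$ and $\tau$, and are preserved.
All constant terms are written as multiples of the first coordinate.
\item The fourth coordinate is replaced by $\min_rd_r$.
\item The other registers are updated by $\sum_r[F_r-Md_r]_+$.
\end{itemize}
The orbits of $F$ whose first four coordinates remain $(1,\alpha,\tau,0)$ are
exactly the infinite executions of the rules.

Since $\min(a,b)=a-[a-b]_+$, and nonnegative values can be copied through
$[\,\cdot\,]_+$, the map $F$ is a composition of some number $L\ge2$ of layers
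$v\mapsto[A_lv]_+$. Let $A$ be the block-cyclic matrix made of these layers, the
first block of coordinates being the argument of $F$. Along an orbit of
$\xi\mapsto[A\xi]_+$, the first block at time $\nu+L$ is the image under $F$ of the
first block at time $\nu$. Dividing by $\xi_1(0)$ and applying
Lemma~\ref{lem:program} gives the converse statement.

If the machine is immortal, compactness gives a two-sided execution. Put its
$\lfloor\nu/L\rfloor$-th state in the first block at time $\nu$, and fill the other
blocks accordingly. The bound $C_0$ depends only on the layers.
\end{proof}

\subsection{Trading time for gain}
Weak couplings cannot multiply by $A$ in one step. We obtain the missing gain by
integrating over long pulses.

\begin{lem}\label{lem:weak}
There is an integer $m$ such that, for every $\eta>0$, there is a family of
$\eta$-weak networks of $m$ cells, depending affinely on
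$(\alpha,\tau)\in[0,1]^2\cap\bbQ^2$, with the following property. If
$(\alpha,\tau)$ is the code of an immortal machine, the network has a solution
bounded by $\eta$. If it is the code of any other machine, the network has no
solution.
\end{lem}

\begin{proof}
Let $h$ be a large integer, $T=6h$ and $\mu=\lambda^4$. We describe the cells
together with their \emph{intended} signals, which form a solution when the machine
is immortal. Biases are zero unless stated otherwise. Two large constants $M_1$ and
$M_2$ are chosen after $h$, first $M_2$ and then $M_1$. They do not depend on
$(\alpha,\tau)$.

\paragraph{An oscillator.}
One cell has no incoming coupling and has bias $4\kappa M_1$. Its intended signal
$x_{\rm osc}$ repeats the values $0,M_1,2M_1,M_1$, starting at $s=0$. By
\eqref{eq:q}, its $w$ is zero.

The clock and data cells defined below all receive the term
$h^{-1}\mu\,x_{\rm osc}$. Their intended signals vanish unless $4$ divides $s$.
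When $4$ does not divide $s$, this term makes their $w$ nonnegative, provided that
$M_1$ is large. It remains to check \eqref{eq:network} at the times $s=4r$. There
the term vanishes and, writing $X(r)=x(4r)$, we have
\[
(qx)(4r)=X(r)-X(r-1).
\]
The operator $\mu$ is the unit delay in $r$. We call $r$ \emph{active} if
$r\bmod T\in\{1,\dots,h\}$.

\paragraph{A clock.}
Let $\varphi$ have period $T$, with $\varphi(r)=r(r+1)(h-r)$ for $0\le r\le h$ and
$\varphi(r)=0$ for $h<r<T$. The difference $\varphi(r)-\varphi(r-1)$ vanishes at
inactive times. For $1\le r\le h$ it equals $\psi(r):=r(2h+1-3r)$, and $\psi\le0$
at all other integers.

Let $\Phi=\sum_{r=0}^h\varphi(r)$, which is of order $h^4$. Let $\bar r$ and
$\sigma^2$ be the mean and the variance of the distribution $\varphi/\Phi$ on
$\{0,\dots,h\}$. Put $\chi(r)=\psi(r+\bar r)+3\sigma^2$ for $-3h<r\le3h$, extend
$\chi$ with period $T$, and let
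\[
C=\Phi^{-1}\sum_{r=1}^{T}\chi(r)\mu^r,\qquad\text{so that}\qquad
(C\varphi)(r)=\Phi^{-1}\sum_{l=0}^h\varphi(l)\chi(r-l).
\]
Then $\|C\|_1=O(1/h)$. Since $\psi$ is quadratic with leading coefficient $-3$, we
have $(C\varphi)(r)=\psi(r)$ for $-2h<r\le3h$. For $-3h<r\le-2h$, the sum involves
only values $\chi(r')$ with $2h\le|r'|\le3h$. These are at most
$-5h^2+3\sigma^2<0$. Thus $(1-\mu-C)\varphi$ is zero at active times and
nonnegative at the others, where $\varphi=0$.

We use two clock cells, each coupled to the other by $-C$. Both have the intended
signal $X=M_2\varphi$, and \eqref{eq:network} holds for them.

\paragraph{Data cells.}
There is one data cell for each coordinate $j$ of Lemma~\ref{lem:map}. Its intended
signal is $X_j(\nu T+r)=r\,\xi_j(\nu)$ for $1\le r\le h$, and is zero at inactive
times. It receives the coupling $-A_{jk}E$ from data cell $k$, and the coupling $G$
from one clock cell, where
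\[
E=\frac{2}{h(h+1)}\,(1-\mu^{3h})\sum_{|l|<h}\mu^{T+l},\qquad
G=\frac1{h^2}\sum_{l=h}^{5h+1}\mu^l.
\]
Both have norm $O(1/h)$. The sequence $G\varphi$ is zero at active times and
positive at the others. So $w_j\ge0$ at inactive times, provided that $M_2$ is
large.

At an active time $\nu T+r$, the positive taps of $E$ cover exactly the preceding
pulse, and its negative taps meet no pulse. Hence $EX_k=\xi_k(\nu-1)$ at that
time, and
\begin{equation}\label{eq:slack}
w_j=\xi_j(\nu)-\bigl(A\xi(\nu-1)\bigr)_j.
\end{equation}
This is nonnegative, and it vanishes when $\xi_j(\nu)>0$. So \eqref{eq:network}
holds.

\paragraph{Removing static gains.}
We have $E(1)=0$. Every other coupling $c$ introduced so far reads a cell whose
intended signal is fixed and has period $4T$ in $s$. We replace $c$ by
$c-c(1)(\lambda+\dots+\lambda^{4T})/(4T)$, and add $c(1)$ times the average of that
signal to the bias of the receiving cell. The intended $w$'s are unchanged, the
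norms at most double, and all couplings now vanish at $1$.

\paragraph{Checks.}
We wish to impose, at all times $s$, the following conditions on the data cells:
\begin{gather}
0\le x_j-\sum_kA_{jk}\lambda^{4T}x_k\le h\,w_j,\label{eq:check1}\\
x_2=\alpha x_1,\qquad x_3=\tau x_1,\qquad x_4=0,\qquad
\sum_{l=0}^{4T-1}\lambda^lx_1\ge1.\label{eq:check2}
\end{gather}
The intended signals satisfy them. In particular, by \eqref{eq:slack}, the middle
term of \eqref{eq:check1} is $r\,w_j$ when $s=4(\nu T+r)$ with $1\le r\le h$, and
it is zero otherwise.

These conditions amount to a fixed number of inequalities $\ell_a\ge0$. Each
$\ell_a$ is an affine combination of delayed signals, and depends affinely on
$(\alpha,\tau)$. For a small rational $\theta>0$, we add one check cell for each
inequality, and one alarm cell:
\[
w_a=q\,x_a+\theta\lambda\,\ell_a,\qquad
w_{\rm alarm}=q\,x_{\rm alarm}-\theta\lambda\sum_ax_a.
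\]
Their intended signals are zero. We renumber the cells so that the alarm comes
first, followed by the check cells. Then \eqref{eq:shape} holds.

The number of cells does not depend on $h$. For $h$ large and then $\theta$ small,
the couplings have total norm at most $\eta$. Multiplying all biases by a positive
constant multiplies all solutions by that constant. A final scaling therefore makes
the biases and the intended solution at most $\eta$. We ignore this scaling in the
last step.

\paragraph{Soundness.}
Suppose that the network has a solution. By Birkhoff's theorem, it has a recurrent
one. Taking means at the alarm gives
\[
0\le q(1)\mean{x_{\rm alarm}}-\theta\sum_a\mean{x_a}.
\]
So every $x_a$ is zero, and $w_a\ge0$ yields $\ell_a\ge0$. Thus \eqref{eq:check1}
and \eqref{eq:check2} hold.

Since $x_j\ge0$ and $x_jw_j=0$, condition \eqref{eq:check1} shows that the vector
of data signals satisfies $x(s)=[A\,x(s-4T)]_+$. By \eqref{eq:check2},
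$x_1(s_0)>0$ for some $s_0$. Then $\xi(\nu)=x(s_0+4T\nu)$ satisfies
\eqref{eq:orbit}, and the machine is immortal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Take $m$ from Lemma~\ref{lem:weak}, then $\eta$ from Lemma~\ref{lem:embedding},
then the corresponding family of networks. These choices are made once, and do not
depend on any machine. Lemma~\ref{lem:embedding} turns the family into an affine
family of filters $Q=Q_0+\alpha Q_1+\tau Q_2$.

The bound $\|\Delta\|_1\le\eps$ extends by continuity to all
$(\alpha,\tau)\in[0,1]^2$, so $Q$ takes no value in $(-\infty,0]$ on the closed
unit disc. The linear filter with gain $g\in[0,1]$ has denominator $1-g+gQ$, and is
therefore stable. Finally, the filter attached to the code of a machine fails to
recover if and only if that machine is immortal. Hooper's theorem concludes the
proof.\qed

\section{Consequences for static analysis}\label{part:consequences}
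Throughout this section, $Q$ ranges over the filters of Theorem~\ref{thm:main}
with rational parameters.

\subsection{Rate limiters and bounds on variables}
A rate limiter with input $u$ computes $r_t=r_{t-1}+\sat(u_t-r_{t-1})$.

\begin{cor}
The following problems are undecidable, in exact arithmetic and for a fixed,
sufficiently large number of delays.
\begin{enumerate}
\item Given one rate limiter in feedback with a rational FIR filter, does the
output converge from every initial state?
\item Given a diagram made of rational linear blocks and one saturation, with no
input and with reset values in given intervals, is its output bounded? Linear
blocks with poles on the unit circle are allowed here.
\end{enumerate}
\end{cor}

\begin{proof}
For the first problem, take $u_t=r_{t-1}+\sum_ka_k(r_{t-k}-r_{t-k-1})$. The
increments $r_t-r_{t-1}$ obey \eqref{eq:filter}. If they tend to $0$, they do so
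exponentially, and $r$ converges. Otherwise $r$ does not converge.

For the second problem, follow the filter by the block $o_t=y_t-o_{t-2P}$, reset to
zero. If $Q$ recovers, $\sum_t|y_t|$ is uniformly bounded by
Lemma~\ref{lem:dichotomy}, and so is $o$. If $Q$ codes an immortal machine, it has
a run of the form \eqref{eq:ansatz}. Along this run, $(-1)^so_{P+2Ps}$ increases by
$1$ with each $s$.
\end{proof}

\subsection{Limit cycles and rounding errors}
By Lemma~\ref{lem:dichotomy}, a filter that recovers leaves saturation within a
bounded time, and still does so under sufficiently small rounding errors. Neither
quantity can be bounded in advance.

\begin{cor}\label{cor:bounds}
\begin{enumerate}
\item Some $Q$ has an overflow oscillation but no nonzero periodic run.
\item There is no total computable function $N(Q)$ such that, whenever $Q$
recovers, all its runs satisfy $|y_t|<1$ for $t\ge N(Q)$.
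\item There is no total computable rational function $\eps(Q)>0$ such that,
whenever $Q$ recovers, no $\eps(Q)$-run takes the values $\pm1$ infinitely often.
\end{enumerate}
\end{cor}

\begin{proof}
Runs can be shifted in time. So, by Lemma~\ref{lem:dichotomy}, $Q$ recovers if and
only if, for some $N$, no run has $|y_N|=1$. For a given $N$, this is a decidable
sentence of linear real arithmetic. Item~2 follows from Theorem~\ref{thm:main}. We
also see that recovery is semi-decidable, so its negation is not.

The existence of a nonzero periodic run is semi-decidable, by trying all periods,
and it implies that $Q$ does not recover. It therefore cannot be equivalent to
non-recovery, which gives item~1.

Suppose that $Q$ does not recover, and let $\eps>0$. Take a nonzero recurrent
two-sided run. It has a value $\pm1$, for otherwise $Qy=0$. Choose a segment of
length at least $n$ that contains this value, and whose last $n$ values are within
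$\eps/\|Q\|_1$ of the $n$ values that precede the segment. Repeating the segment
gives a periodic $\eps$-run with a value $\pm1$. If the function of item~3
existed, searching for such a periodic $\eps(Q)$-run would semi-decide
non-recovery.
\end{proof}

\section{Related works}
Ebert, Mazo and Taylor \cite{EMT} showed that saturation suppresses overflow
oscillations in stable second-order sections. Mitra exhibited oscillations at
higher orders \cite{Mitra77} and gave a sufficient condition for their absence
\cite{Mitra78}. The inequality that starts the proof of Lemma~\ref{lem:rigid} is a
simple case of the multiplier method of Zames and Falb \cite{ZF} and of Willems and
Brockett \cite{WB}, and the rest of that proof follows LaSalle's invariance
principle. We use the multiplier at the limit of its validity, to classify the
oscillations. It was already known that stability for all constant gains does not
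imply global stability; see \cite{HCS} for discrete-time examples.
Theorem~\ref{thm:main} shows that no algorithm can recognize exactly when the
implication fails.

The closest result is that of Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT}.
They proved global asymptotic stability undecidable for systems
$x_{t+1}=\sigma(Ax_t)$, where the saturation $\sigma$ acts on every coordinate. In
their reduction, the dimension and the number of saturations grow with the machine.
Our theorem gives undecidability of this kind of system in a fixed dimension, for a
stable companion matrix, where only one saturation acts once the state is in the
unit cube. For discontinuous piecewise affine maps with an unbounded number of
pieces, undecidability already holds in the plane \cite{BBKPT}. We borrow the use
of Hooper's theorem from these two papers. Korda \cite{Korda} transferred the
result of \cite{BBKT} to neural network controllers. For another class of systems
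with a single scalar nonlinearity, Blondel and Tsitsiklis \cite{BT} proved that
deciding stability is NP-hard.

The encoding of stacks in a Cantor set is standard \cite{SS}. Emulating a network
with one nonlinear element and delay lines is a known technique in machine learning
\cite{Appeltant,Stelzer}, where an external periodic mask or modulation assigns the
roles. In Sect.~\ref{part:embedding}, the filter must produce this timing itself,
from an arbitrary state. The first item of Cor.~\ref{cor:bounds} follows Wang's
classical argument relating undecidability to aperiodic tilings.

\section{Conclusions and future works}
Monniaux suggested treating a nonlinear block either through an inequality between
its input and output, or by passing the bounds found for linear blocks to a general
analyzer \cite{Monniaux}. Both methods lose information. Our result shows that some
loss is unavoidable for questions of long-term behavior: every sound and
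terminating analysis of recovery raises false alarms on some stable filters with a
single saturation.

Two questions remain open.
\begin{itemize}
\item At which order does undecidability begin? Order two is settled by
\cite{EMT}, and our construction says nothing about the small orders used in
practice.
\item Is recovery decidable for almost all coefficient vectors? Our filters rely
on exact relations between their coefficients, so the theorem does not exclude an
algorithm that terminates outside a set of measure zero.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:positive}}
For $z=e^{i\omega}$, expanding \eqref{eq:base} gives
\[
\re\bigl(B(z)(1-\bar z)\bigr)=(2-2\cos\omega)(1-\cos8\omega)+\kappa\,R(\omega),
\]
where
\begin{multline*}
R(\omega)=9-11\cos\omega-5\cos2\omega+7\cos3\omega-14\cos4\omega\\
+12\cos5\omega+7\cos6\omega-5\cos7\omega+7\cos8\omega-7\cos9\omega.
\end{multline*}
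The first term is nonnegative and vanishes only at the multiples of $\pi/4$. By
symmetry, it suffices to examine those in $[0,\pi]$.
\begin{itemize}
\item $R(0)=R'(0)=0$ and $R''(0)=4$, so $R>0$ in a punctured neighborhood of $0$.
\item $R(\pi/4)=30-21\sqrt2$, $R(3\pi/4)=30+21\sqrt2$ and $R(\pi)=8$ are positive.
\item $R(\pi/2)=R'(\pi/2)=0$, while the first term has a zero of order exactly two
at $\pi/2$.
\end{itemize}
Outside fixed small neighborhoods of these points, the first term is bounded below
by a positive constant. Item~1 follows for all sufficiently small $\kappa>0$.

Since $B(1)=4\kappa$, we may write $B(z)=(1-z)\Pi(z)+2\kappa(1+z)$ for a polynomial
$\Pi$. On the unit circle, $(1+z)(1-\bar z)$ is purely imaginary. So item~1 gives
$\re\Pi\ge0$ on the circle, and hence on the disc. For $|z|<1$, both $1-z$ and
\[
\frac{B(z)}{1-z}=\Pi(z)+2\kappa\,\frac{1+z}{1-z}
\]
have positive real part. Their product $B(z)$ is therefore not in $(-\infty,0]$.
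On the circle, by item~1, a value in $(-\infty,0]$ could occur only at $1$ or
$\pm i$. But $B(1)=4\kappa$ and $B(\pm i)=-4\kappa(1\pm i)$. This proves
item~2.\qed

\end{document}
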